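# Admissibility and Triangular Equivariance in Estimation of a Normal Mean Matrix: Four Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of an $m\times p$ normal mean matrix under invariant quadratic loss, when the covariance matrix is unknown and an independent Wishart matrix with $n\ge p$ degrees of freedom is observed. Equivariance under the group of all nonsingular upper triangular matrices removes the covariance matrix from the problem, and by the Hunt–Stein theorem it costs nothing in minimax risk. It is shown that, for $p\ge4$, the only admissible estimators with this equivariance are the linear rules $\Gamma X$ with $\Gamma$ symmetric and with eigenvalues in $[0,1)$. No regularity is assumed of the estimator. In particular, for $p\ge4$ every equivariant estimator with bounded risk is inadmissible. It is next shown that the dimension is sharp: a nonlinear equivariant estimator, given in closed form, is admissible if and only if $p\le3$. The proof attaches a curvature to an estimator and turns nonzero curvature into a general method of improvement.

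*Key words and phrases:* Admissibility, complete class, holonomy, Hunt–Stein theorem, minimaxity, multivariate linear regression, shrinkage estimation, triangular group, unknown covariance matrix.

## 1 Introduction

The theory of shrinkage for a normal mean matrix has advanced by repeated improvement. Efron and Morris (1976) improved their matricial shrinkage estimator by a scalar term, and Konno (1991) carried this over to an unknown covariance matrix. Tsukuma and Kubokawa (2005) made the modification into a general method, and also combined minimax estimators with random weights. Generalized Bayes estimators for an unknown covariance matrix were given by Lin and Tsai (1973), Tsukuma (2009) and Yuasa and Kubokawa (2021). One would like such a process to end at an admissible minimax estimator. When the nuisance parameter is a single variance, this goal can be met without giving up equivariance: Maruyama and Strawderman (2021, 2023) found scale equivariant minimax estimators that are admissible among all estimators. We show that the situation is very different for an unknown covariance matrix.

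The canonical form of the multivariate regression model consists of independent matrices
$$X\sim\mathcal N_{m\times p}(\Theta,I_m\otimes\Sigma),\qquad S\sim\mathcal W_p(n,\Sigma),\tag{1.1}$$
with $\Theta$ and $\Sigma\succ0$ unknown. We assume $m\ge1$ and $n\ge p$ throughout. The risk of an estimator $\delta$ is
$$R(\Theta,\Sigma,\delta)=\mathbb E\operatorname{tr}(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)^t\in[0,\infty].\tag{1.2}$$
Estimators are arbitrary measurable functions, identified when equal almost everywhere. Admissibility means admissibility among all estimators.

Let $\mathcal T$ be the group of all nonsingular upper triangular $p\times p$ matrices. It includes the sign changes of the columns. We call $\delta$ *equivariant* if
$$\delta(XP,P^tSP)=\delta(X,S)P\qquad\text{for all }P\in\mathcal T.\tag{1.3}$$
The class (1.5) of Tsukuma and Kubokawa (2005) satisfies (1.3) for every nonsingular $P$. Our class is much larger, since it permits an essentially arbitrary function of $X$ standardized by the Cholesky factor of $S$.

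The full linear group is not amenable for $p\ge2$, and it has been known since James and Stein (1961) that equivariance under it can be harmful. The classical remedy is to pass to $\mathcal T$. This group still eliminates $\Sigma$, and the Hunt–Stein theorem applies to it (Kiefer, 1957). Two questions arise.

(a) Can successive improvement within the class (1.3) end at an admissible minimax estimator? More generally, which members of the class are admissible?

(b) Is there a method of improvement that does not depend on the algebraic form of the estimator?

We answer (a) completely for $p\ge4$. The admissible equivariant estimators are exactly
$$\delta=\Gamma X,\qquad \Gamma=\Gamma^t\ \text{constant},\qquad 0\preceq\Gamma\prec I_m\tag{1.4}$$
(Theorem 5.1). Thus no equivariant rule that learns the amount of shrinkage from the data is admissible, whatever prior or tuning method produced it. No equivariant minimax rule is admissible either. The restriction to linear rules fails for every $p\le3$ (Theorem 5.2).

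The threshold comes from a Stein effect in the nuisance parameter. We show that a smooth nonlinear rule is coupled to at least $p-1$ directions in the group, and that three directions are enough for an improvement. The link between transience and inadmissibility is due to Brown (1971). A related effect of nuisance regression coefficients appears in Brown (1990).

Section 2 proves that admissible equivariant estimators are real analytic. Section 3 defines their curvature. Section 4 answers (b) for $p\ge4$ by improving any estimator that is smooth and curved on a suitable open set. Section 5 gives the classification and proves its sharpness.

## 2 Analyticity of admissible equivariant estimators

### 2.1 A complete class theorem

Put $N=n+m$, $\Lambda=\Sigma^{-1}$ and $T=S+X^tX$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. From now on, estimators are functions of $z=(X,T)$ in the open convex set $\mathcal S=\{T\succ X^tX\}$. The density of $z$ is
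$$f(z)=|\Lambda|^{N/2}\exp\{\langle\Theta\Lambda,X\rangle-\operatorname{tr}\Lambda T/2-\operatorname{tr}\Theta\Lambda\Theta^t/2\}\tag{2.1}$$
with respect to $\lambda(dz)=c\,|T-X^tX|^{(n-p-1)/2}dX\,dT$. Let $f_\omega$ denote (2.1) at $(\Theta,\Sigma)=(\omega,I)$.

The group acts by $zP=(XP,P^tTP)$. Let $\mathcal T^+$ be its subgroup with positive diagonal. Each $z$ is uniquely $(Y,I)g$, with $g\in\mathcal T^+$ and $Y$ in the convex set $\mathcal B=\{Y^tY\prec I\}$. The Cholesky Jacobian gives
$$\lambda(dz)=\nu(dY)\gamma(dg),\qquad \gamma(dg)=\prod_j|g_{jj}|^{N-j}dg,$$
where $\nu$ has a smooth positive density and is invariant under sign changes of columns. We regard $\gamma$ as a measure on all of $\mathcal T$. Left multiplication by $P$ multiplies it by $\prod_j|P_{jj}|^{D_j}$, where
$$D_j=N+p+1-2j>0,\qquad D=\operatorname{diag}(D_1,\dots,D_p).\tag{2.2}$$

An equivariant estimator has the form $\delta=d(Y)g$, where $d(Y\epsilon)=d(Y)\epsilon$ for diagonal sign matrices $\epsilon$. Its risk is determined by its values at $\Sigma=I$, namely
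$$\rho(\omega,d)=2^{-p}\int_{\mathcal B}\int_{\mathcal T}\|d(Y)g-\omega\|^2f_\omega((Y,I)g)\,\gamma(dg)\nu(dY).$$

For a nonzero finite measure $\pi$ with finite support, let
$$M(z)=\iint_{\mathcal T}f_\omega(zg)\,\gamma(dg)\pi(d\omega).$$
This is the Laplace transform in $(X,T)$ of a positive measure, and
$$M(zP)=M(z)\prod_j|P_{jj}|^{-D_j}.\tag{2.3}$$
Define $B$ and the symmetric matrix $A$ by $d\log M=\langle B,dX\rangle-\operatorname{tr}(A\,dT)/2$. They are the means of $\omega g^t$ and $gg^t$ under the normalized integrand of $M$.

Put $F(Y)=M(Y,I)$, and let $d_\pi(Y)=BA^{-1}$ at $(Y,I)$. This defines an equivariant estimator. It has finite risk everywhere, because $d_\pi$ is continuous on the closure of $\mathcal B$. Completing the square gives
$$\int\{\rho(\omega,d)-\rho(\omega,d_\pi)\}\pi(d\omega)=2^{-p}\int_{\mathcal B}Fe^2\,d\nu,\qquad e=\|(d-d_\pi)A^{1/2}\|.\tag{2.4}$$

The next two lemmas are proved in Section 2.2. The second is a version of the necessary condition of Stein (1955) and Farrell (1968).

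**Lemma 2.1** *At each point $(Y,I)$ the following hold.*

(i) *$A(I-d_\pi^tY)$ is upper triangular with diagonal $D$, and $\operatorname{tr}A=\operatorname{tr}D+\langle Y,\nabla\log F\rangle$.*

(ii) *$F(sY)$ is nondecreasing in $s\in[0,1]$, and $\log\{F(Y)/F(0)\}\le\operatorname{tr}A-\operatorname{tr}D$.*

(iii) *$A\succeq c_0I$, where $c_0>0$ depends only on $N$ and $p$.*

**Lemma 2.2** *If $d$ is not dominated by any equivariant estimator, there are finitely supported measures $\pi_k$ such that $F_k(0)=1$ and $\int F_ke_k^2\,d\nu\to0$.*

Complete class theorems are commonly obtained from limits of Laplace transforms, as in Brown (1971) and Berger and Srinivasan (1978). The difficulty here is to prevent the limit from being infinite on part of $\mathcal B$. The determinant of the matrix in Lemma 2.1 (i) rules this out.

**Theorem 2.1** *An equivariant estimator that is not dominated by any equivariant estimator agrees almost everywhere with a real analytic equivariant estimator on $\mathcal S$.*

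**Proof.** Take $\pi_k$ from Lemma 2.2, and write $d_k=d_{\pi_k}$ and $a_k=\operatorname{tr}A_k\ge\operatorname{tr}D$. We have $F_k\ge1$, and we may assume that $F_ke_k^2\to0$ almost everywhere.

We first show that every subsequence satisfies
$$\liminf_kF_k(Y)<\infty\qquad\text{for almost every }Y.\tag{2.5}$$
By Lemma 2.1,
$$\int_0^1\frac{a_k(sY)-\operatorname{tr}D}{F_k(sY)^{1/(2p)}}\,\frac{ds}s=2p\{1-F_k(Y)^{-1/(2p)}\}\le2p.$$
Integration in polar coordinates shows that $\int_{\mathcal B}a_kF_k^{-1/(2p)}dY$ is bounded in $k$. By Fatou's lemma, almost every $Y$ has a further subsequence along which $a_k^{2p}/F_k$ is bounded. Along it, $a_k^pe_k\to0$.

Fix such a $Y$ and put $H=I-d(Y)^tY$. Then $\|A_kH\|=O(a_k)$ and
$$\|A_kH-A_k(I-d_k^tY)\|\le a_k^{1/2}e_k.$$
Lemma 2.1 (i) therefore gives
$$|\det A_k\det H-\det D|=O(a_k^{p-1/2}e_k)\to0.$$
Since $\det D>0$, it follows that $\det H\neq0$ and that $\det A_k$ is bounded. Part (iii) then bounds $a_k$, and part (ii) bounds $F_k(Y)$. This proves (2.5).

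Apply (2.5) successively in the balls of a countable base of $\mathcal B$. A diagonal subsequence is bounded at each point of a dense set. By convexity it is locally uniformly bounded on $\mathcal B$, and by (2.3) the same is true of $M_k$ on $\mathcal S$.

Each $M_k$ is holomorphic on the complex tube over $\mathcal S$, with $|M_k(z+iz')|\le M_k(z)$. By Montel's theorem a subsequence converges, together with its derivatives, to an analytic function $M>0$. The associated matrix $A$ is positive definite by Lemma 2.1 (iii) and (2.3). Hence the equivariant estimators $B_kA_k^{-1}$ converge everywhere to the analytic function $BA^{-1}$. Finally, $c_0\|d-d_k\|^2\le F_ke_k^2\to0$ almost everywhere. ■

### 2.2 Proofs of Lemmas

**Proof of Lemma 2.1.** Differentiate (2.3) along $P=e^{sZ}$ with $Z$ upper triangular. This gives $\operatorname{tr}(A-B^tY)Z=\operatorname{tr}DZ$ for all such $Z$, which is (i).

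The function $\log F$ is convex, and it is even by (2.3) with $P=-I$. So it is nondecreasing along rays, and $\log F(Y)-\log F(0)\le\langle Y,\nabla\log F\rangle$. This is (ii).

For (iii), note that $gg^t\succeq g_pg_p^t$, where $g_p$ is the last column of $g$. Given $\omega$, the entries of $g_p$ are independent. The first $p-1$ have variance one. The last has density proportional to $|s|^{N-p}e^{-(s-v)^2/2}$ on $\mathbb R$ for some $v$. Its variance is positive and continuous in $v$, and tends to one as $|v|\to\infty$. It is therefore bounded away from zero. ■

**Proof of Lemma 2.2.** The set $\Omega=\{\omega:\rho(\omega,d)<\infty\}$ is nonempty, since otherwise $X$ would dominate. Fix $\omega_0\in\Omega$ and $\varepsilon>0$. Consider the Hilbert space of equivariant estimators that are square integrable under $f_{\omega_0}$. Sublevel sets of each $\rho(\omega,\cdot)$ are convex, and closed by Fatou's lemma, so they are weakly closed. Those of $\rho(\omega_0,\cdot)$ are weakly compact.

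By hypothesis no $d'$ satisfies all the inequalities
$$\rho(\omega_0,d')\le\rho(\omega_0,d)-\varepsilon,\qquad \rho(\omega,d')\le\rho(\omega,d)+\eta\quad(\omega\in\Omega,\ \eta>0).$$
By compactness, this remains so with one $\eta$ and finitely many points $\omega_1,\dots,\omega_l$.

Now minimize $\rho(\omega_0,\cdot)$ subject to these last $l$ constraints. The rule $d$ satisfies them strictly, so Lagrange multipliers $c_i\ge0$ exist. Let $\pi$ be the sum of a unit mass at $\omega_0$ and masses $c_i$ at $\omega_i$. Then
$$\int\{\rho(\omega,d)-\rho(\omega,d')\}\pi(d\omega)\le\varepsilon$$
for every $d'$ with finite risk, and in particular for $d_\pi$. The unit mass at $\omega_0$ bounds $F(0)$ below independently of $\varepsilon$. Divide $\pi$ by $F(0)$, let $\varepsilon\to0$, and use (2.4). ■

## 3 The curvature of an estimator

Let $\delta$ be smooth on an open subset of $\mathcal S$. For an $m\times p$ matrix $E$, define a vector field in the coordinates $(X,T)$ by
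$$V_E(z)=(E,\ E^t\delta+\delta^tE).$$
We use the same notation when $E$ depends on $z$. The statistical meaning of these fields is the identity
$$V_E\log f=-\langle E,(\delta-\Theta)\Lambda\rangle,\tag{3.1}$$
which holds at every parameter point. Its right side is $-1/2$ times the derivative of the loss in the direction $E$.

Put $J(E)=V_E\delta$. At each point, $J$ is a linear operator on $\mathbb R^{m\times p}$. For constant $E$ and $E'$ we have $[V_E,V_{E'}]=(0,K(E,E'))$, where
$$K(E,E')=E'^tJ(E)+J(E)^tE'-E^tJ(E')-J(E')^tE.\tag{3.2}$$
We call $K$ the *curvature* of $\delta$. Let $\mathcal K(z)$ be the linear span of its values at $z$. The next lemma is the source of the critical dimension.

**Lemma 3.1**

(i) *$\mathcal K(z)=\{0\}$ if and only if $J(E)=\Gamma E$ for all $E$, with a symmetric $m\times m$ matrix $\Gamma$.*

(ii) *Suppose that $\mathcal K(z)\ne\{0\}$ and that $\mathcal K(z)$ is orthogonal to some positive definite matrix $A$. Then $\dim\mathcal K(z)\ge p-1$.*

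**Proof.** Let $\mathcal C$ be the orthogonal complement of $\mathcal K(z)$ among the symmetric matrices. By (3.2), $C\in\mathcal C$ if and only if $E\mapsto J(E)C$ is self-adjoint.

Suppose $I\in\mathcal C$. Then $J$ is self-adjoint and commutes with $E\mapsto EC$ for each $C\in\mathcal C$. Write $J$ as an $m\times m$ array of $p\times p$ blocks acting on the rows of $E$. Each block commutes with every $C\in\mathcal C$. If $\mathcal K(z)=\{0\}$, all blocks are therefore scalar, and $J(E)=\Gamma E$ with $\Gamma$ symmetric. The converse follows from (3.2). This proves (i).

For (ii), write $A=PP^t$ and replace $J(E)$ by $J(EP^{-1})P$. This replaces $\mathcal K(z)$ by $P^t\mathcal K(z)P$, so we may assume $A=I$. By (i), some block $L$ is not scalar. Every $C\in\mathcal C$ commutes with $L$ and $L^t$.

If one of the symmetric matrices $L+L^t$ and $(L-L^t)^2$ is not scalar, all members of $\mathcal C$ preserve an eigenspace of some dimension $k$ with $0<k<p$. Then $\mathcal C$ has codimension at least $k(p-k)\ge p-1$.

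Otherwise $L-L^t$ is a nonzero multiple of an orthogonal complex structure. Then $p=2k$, and $\mathcal C$ lies in the $k^2$-dimensional space of Hermitian matrices. Its codimension is at least $k^2+k\ge p$. ■

**Lemma 3.2** *Let $p\ge2$, and let $\delta$ be equivariant and analytic on $\mathcal S$. If $K=0$ near $(0,I)$, then $\delta=\Gamma X$ for a constant symmetric matrix $\Gamma$.*

**Proof.** Near $(0,I)$, Lemma 3.1 (i) gives $V_E\delta=\Gamma(z)E$. Since the fields $V_E$ commute,
$$(V_E\Gamma)E'=(V_{E'}\Gamma)E.$$
Take $E$ supported in one column and $E'$ in another. The two sides are then supported in different columns, so both vanish. By linearity, $V_E\Gamma=0$ for every $E$. Hence also $V_E(\delta-\Gamma X)=0$.

On $\{X=0\}$, equivariance under $-I$ gives $\delta=0$. Equivariance also gives $\Gamma(zP)=\Gamma(z)$, so $\Gamma(0,T)$ is constant. Any point $(X_0,T_0)$ close to $(0,I)$ is joined to $\{X=0\}$ by a short integral curve of $V_{-X_0}$. Both $\Gamma$ and $\delta-\Gamma X$ are constant on this curve. Thus $\delta=\Gamma(0,I)X$ near $(0,I)$, and by analyticity everywhere. ■

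## 4 A general method for improvement

### 4.1 Improvement from nonzero curvature

Put $H(z)=T-\delta^tX$. The following theorem does not use the results of Section 2, and it requires smoothness only on the set where the estimator is to be changed.

**Theorem 4.1** *Let $p\ge4$. Let $\delta$ be equivariant, and smooth on a $\mathcal T^+$-invariant open set $\mathcal U$ on which $H+H^t\succ0$. Suppose that $K$ does not vanish identically on $\mathcal U$. Then there are a smooth function $G$, vanishing outside $\mathcal U$, and an $\varepsilon>0$ such that*
$$R(\Theta,\Sigma,\delta+\varepsilon G)<R(\Theta,\Sigma,\delta)$$
*at every parameter point where the right side is finite.*

By (3.1), the first order change in risk is $2\varepsilon\,\mathbb E\operatorname{div}V_G$, where divergence is taken with respect to $\lambda$. We shall build a field of negative divergence along the group orbits, and then use brackets to replace it by a field of the form $V_G$.

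Let $\mathfrak t$ be the Lie algebra of upper triangular matrices. For $Z\in\mathfrak t$, let $W_Z$ be the vector field on $\mathcal T^+$ generated by $g\mapsto e^{sZ}g$. By (2.2), its divergence with respect to $\gamma$ is $\operatorname{tr}DZ$.

We need two lemmas, proved in Section 4.2. The first is a local form of the holonomy reduction of a connection (compare Ambrose and Singer, 1953), together with a dimension bound from Lemma 3.1.

**Lemma 4.1** *Under the assumptions of Theorem 4.1, there are an open ball $U\subset\mathcal B$, a smooth map $\sigma:U\to\mathcal U$ and a Lie subalgebra $\mathfrak h\subset\mathfrak t$ with the following properties.*

(i) *The map $(y,g)\mapsto\sigma(y)g$ is a diffeomorphism from $U\times\mathcal T^+$ onto $\{z:Y\in U\}$. In these coordinates, $\lambda$ is the product of $\gamma$ and a measure with smooth positive density in $y$.*

(ii) *At each such point, the fields $V_E$ and their iterated brackets span the same space as the fields $\partial/\partial y_b$ and $W_Z$, $Z\in\mathfrak h$.*

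(iii) *Either $\operatorname{tr}DZ\neq0$ for some $Z\in\mathfrak h$, or $\dim\mathfrak h\ge3$.*

The second lemma plays the role of a finite energy flow in the transience criterion of Lyons (1983).

**Lemma 4.2** *Let $\mathfrak h$ satisfy Lemma 4.1 (iii). There are finitely many $Z_i\in\mathfrak h$ and bounded smooth functions $\varphi_i$ and $\psi>0$ on $\mathcal T^+$, invariant under multiplication by positive scalars, such that*
$$\sum_i\operatorname{div}(\varphi_iW_{Z_i})=-\psi,\qquad |W^\alpha\varphi_i|^2\le C_\alpha\psi.\tag{4.1}$$
*Here $W^\alpha$ is any finite product, possibly empty, of fields $W_Z$ with $Z\in\mathfrak h$.*

**Proof of Theorem 4.1.** Use the coordinates of Lemma 4.1. Let $\mathcal D$ be the algebra of differential operators generated by the smooth functions of $y$, the $\partial/\partial y_b$, and the $W_Z$ with $Z\in\mathfrak h$. The formal adjoint of a vector field is $V^*\varphi=-\operatorname{div}(\varphi V)$, so $\mathcal D$ is closed under adjoints.

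Let $E_1,\dots,E_{mp}$ be the standard basis of $\mathbb R^{m\times p}$, and put $V_a=V_{E_ag}$. By equivariance, these fields are invariant under right translation of $g$. By Lemma 4.1 (ii), they belong to $\mathcal D$.

The $V_a$ span the same distribution as the $V_E$. So, after shrinking $U$, each $W_{Z_i}$ is a finite linear combination of the $V_a$ and their iterated brackets, with coefficients smooth in $y$. Expanding the brackets gives an operator identity
$$W_{Z_i}=\sum_aP_{ia}V_a,\qquad P_{ia}\in\mathcal D.$$
Taking adjoints yields, for every smooth $\varphi$,
$$\operatorname{div}(\varphi W_{Z_i})=\operatorname{div}\sum_a(P_{ia}^*\varphi)V_a.\tag{4.2}$$
This is an instance of the algebraic solution of underdetermined equations in Gromov (1986).

Let $\zeta(y)$ be a translate and dilate of the bump function $\exp\{-1/(1-\|y\|^2)\}$, with compact support in $U$. Each derivative of $\zeta$ has its square bounded by a multiple of $\zeta$. Define
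$$h_a=\sum_iP_{ia}^*(\zeta\varphi_i),\qquad G=\sum_ah_aE_ag,\qquad w=\sum_ah_a^2,$$
extended by zero. From (4.1) and (4.2),
$$\operatorname{div}V_G=-\zeta\psi,\qquad |Ph_a|^2\le C_P\,\zeta\psi\quad(P\in\mathcal D).\tag{4.3}$$

It remains to control the quadratic term in the risk. Since $H(\sigma(y)g)=g^tH(\sigma(y))g$, compactness of the support of $\zeta$ gives
$$G^tG\preceq w\,g^tg\preceq C_1w(H+H^t).\tag{4.4}$$
Consider the field
$$V_0=(0,H+H^t)=W_I-V_X.$$
It satisfies $V_0\log f=-\operatorname{tr}\Lambda(H+H^t)/2$. The field $V_X$ is invariant under right translation and belongs to $\mathcal D$. The field $W_I$ commutes with $\mathcal D$ and annihilates $\zeta\varphi_i$, so $W_Iw=0$. Also $\operatorname{div}V_0$ depends only on $y$. Hence (4.3) gives
$$|\operatorname{div}(wV_0)|\le C_2\,\zeta\psi.\tag{4.5}$$

For $V=V_G$ and for $V=wV_0$, integration by parts gives $\mathbb E[V\log f]=-\mathbb E\operatorname{div}V$. To justify this, note that both fields have bounded divergence and compact support in $y$, and are bounded combinations of the $\partial/\partial y_b$ and the $W_Z$. The function $\log(\|g\|^2+\|g^{-1}\|^2)$ is proper on $\mathcal T^+$ and has bounded derivative along each $W_Z$. It therefore provides cutoffs whose derivatives along $V$ tend uniformly to zero. Finally, $V\log f=O(1+\operatorname{tr}T)$ is integrable.

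Using (3.1) and (4.3)–(4.5), we obtain
$$\begin{aligned}
R(\Theta,\Sigma,\delta+\varepsilon G)-R(\Theta,\Sigma,\delta)
&=2\varepsilon\,\mathbb E\langle G,(\delta-\Theta)\Lambda\rangle+\varepsilon^2\,\mathbb E\operatorname{tr}\Lambda G^tG\\
&\le2\varepsilon\,\mathbb E\operatorname{div}V_G+2C_1\varepsilon^2\,\mathbb E\operatorname{div}(wV_0)\\
&\le-2\varepsilon(1-C_1C_2\varepsilon)\,\mathbb E[\zeta\psi].
\end{aligned}$$
The constants do not depend on $(\Theta,\Sigma)$, and $\mathbb E[\zeta\psi]>0$. Any $0<\varepsilon<1/(C_1C_2)$ gives the result. ■

**Remark 4.1** The theorem applies directly to estimators with singularities. For example, let $p\ge4$ and $\delta=(1-c/u)X$, with $c>0$ and $u=\operatorname{tr}XS^{-1}X^t$. On $\{X\ne0\}$ we have $H=S+(c/u)X^tX\succ0$ and
$$J(E)=(1-c/u)E+(c/u^2)(V_Eu)X.$$
Since $V_Xu>0$, the last term is an operator of rank one. It cannot have the form $E\mapsto\Gamma E$, so $K\ne0$.

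### 4.2 Proofs of Lemmas

**Proof of Lemma 4.1.** For $Z\in\mathfrak t$, let $Z^\sharp$ be the field generated by $z\mapsto ze^{sZ}$. Then
$$Z^\sharp=(XZ,\ Z^tT+TZ)=V_{XZ}+(0,\ HZ+Z^tH^t).\tag{4.6}$$

When $H+H^t\succ0$, the map $Z\mapsto HZ+Z^tH^t$ is a bijection from $\mathfrak t$ onto the symmetric matrices. Indeed, suppose $HZ$ is skew and the first $j-1$ columns of $Z$ vanish. Then the first $j$ entries of the $j$-th column of $HZ$ vanish. The leading $j\times j$ block of $H$ is nonsingular, so the $j$-th column of $Z$ vanishes too. The map is thus injective, and the dimensions agree. By (4.6), the span of the $V_E(z)$ is complementary to the tangent space of the orbit of $z$.

Let $\mathcal L(z)$ be the span at $z$ of the $V_E$ and their iterated brackets. The action of $P\in\mathcal T^+$ carries $V_E$ to $V_{EP}$, so it preserves $\mathcal L$. Choose $z_0$ to maximize $\dim\mathcal L$ on the open subset of $\mathcal U$ where $K\neq0$. This dimension is constant near $z_0$, so Frobenius' theorem gives a local foliation tangent to $\mathcal L$. Put
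$$\mathfrak h(z)=\{Z\in\mathfrak t:Z^\sharp(z)\in\mathcal L(z)\},$$
so that $\dim\mathcal L(z)=mp+\dim\mathfrak h(z)$.

The flow of $Z^\sharp$ preserves the foliation, and so induces a vector field on the local space of leaves. The set $\mathfrak h(z)$ consists of those $Z$ whose induced field vanishes at the leaf of $z$. It is therefore a subalgebra, and it is constant on the local leaf through $z_0$. Call it $\mathfrak h$.

The map $z\mapsto Y$ is a submersion on this leaf. Let $\sigma$ be a local section with values in the leaf. Property (i) follows from (2.2). The fields $\partial/\partial y_b$ and $W_Z$, $Z\in\mathfrak h$, are right translates of vectors tangent to the leaf. They lie in $\mathcal L$ and span it by a dimension count. This is (ii).

For (iii), suppose that $\operatorname{tr}DZ=0$ on $\mathfrak h$. At $z_0$ define a symmetric matrix $A$ by
$$\operatorname{tr}A(HZ+Z^tH^t)=2\operatorname{tr}DZ\qquad(Z\in\mathfrak t).$$
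Then $AH$ is upper triangular with diagonal $D$, so $A$ is nonsingular. The same holds with $H$ replaced by $(1-s)I+sH$ for $0\le s\le1$, and $s=0$ gives $A=D$. By continuity, $A\succ0$.

By (4.6), every member of $\mathcal K(z_0)$ is $HZ+Z^tH^t$ for some $Z\in\mathfrak h$. Thus $\mathcal K(z_0)$ is orthogonal to $A$, and Lemma 3.1 (ii) gives
$$\dim\mathfrak h\ge\dim\mathcal K(z_0)\ge p-1\ge3.\qquad■$$

**Proof of Lemma 4.2.** If $\operatorname{tr}DZ_1\ne0$ for some $Z_1\in\mathfrak h$, take $\varphi_1=-1/\operatorname{tr}DZ_1$ and $\psi=1$. Otherwise $\dim\mathfrak h\ge3$, $I\notin\mathfrak h$, and $\operatorname{div}(\varphi W_Z)=W_Z\varphi$ for $Z\in\mathfrak h$.

The algebra $\mathfrak t$ has a complete flag of ideals, and so does $\mathfrak h$. Hence $\mathfrak h$ has a three-dimensional solvable quotient whose adjoint maps have real eigenvalues. Such an algebra has an abelian ideal $\mathbb R^2$, on which a complementary element acts by a matrix $L$. If $L=0$, the quotient is abelian. If $L$ is nonzero and nilpotent, it is the Heisenberg algebra. If $L$ has a nonzero eigenvalue, a further quotient by an invariant line is the algebra of affine maps of $\mathbb R$.

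The exponential map $\mathfrak t\to\mathcal T^+$ is a diffeomorphism and carries subalgebras onto closed subgroups. Thus $\mathcal H=\exp\mathfrak h$ is simply connected. Through the quotient just found, it acts on $\mathbb R^3$ by ordinary or Heisenberg translations, or on $\mathbb R$ by affine maps.

The subgroup $\exp(\mathbb RI\oplus\mathfrak h)\cong\mathbb R_+\times\mathcal H$ is closed and contractible, so its cosets in $\mathcal T^+$ have a smooth cross-section. This gives a smooth map $\kappa:\mathcal T^+\to\mathcal H$ with $\kappa(ckg)=k\kappa(g)$ for $c>0$ and $k\in\mathcal H$. Pull functions back by $g\mapsto\kappa(g)\cdot0$. It then suffices to verify (4.1) for the generating fields of the three actions.

*Abelian case.* The fields are $W_i=\partial_i$ on $\mathbb R^3$. Take $\varphi_i=-x_i/(1+\|x\|^2)$. Then
$$\psi=\frac{3+\|x\|^2}{(1+\|x\|^2)^2},$$
and $\varphi_i$ and all its derivatives are $O((1+\|x\|^2)^{-1/2})$.

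*Heisenberg case.* The fields are $W_1=\partial_1+2x_2\partial_3$, $W_2=\partial_2-2x_1\partial_3$ and their bracket. Put $r^2=x_1^2+x_2^2$ and $Q=(1+r^2)^2+x_3^2$, a function that appears in Jerison and Lee (1988). Direct calculation gives
$$\sum_{i=1}^2(W_iQ)^2=16r^2Q,\qquad\sum_{i=1}^2W_i^2Q=8+24r^2.$$
For $\varphi_i=-W_iQ/(4Q)$ we get $\psi=2(1+r^2)/Q$ and $\varphi_1^2+\varphi_2^2=r^2/Q$. To bound derivatives, replace the constant $1$ in $Q$ by $x_0^2$, and give $(x_0,x_1,x_2,x_3)$ the weights $(1,1,1,2)$. A product of $k\ge1$ of the fields $W_1,W_2$ applied to $\varphi_i$ is homogeneous of degree $-1-k$. At $x_0=1$ its square is therefore $O(Q^{-(1+k)/2})=O(\psi)$.

*Affine case.* The fields are $W_1=x\partial_x$ and $W_2=\partial_x$. Put $\ell=2+\frac12\log(1+x^2)$, $\varphi_1=1/\ell$ and $\varphi_2=-(\arctan x)/\ell^2$. Then
$$\psi=\frac1{\ell^2}-\frac{2x\arctan x}{(1+x^2)\ell^3}\ge\frac{1-\pi/4}{\ell^2}.$$
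Every nonempty product of the fields, applied to $\ell$ or to $\arctan x$, is bounded. Hence $W^\alpha\varphi_i=O(1/\ell)$. ■

## 5 The admissible equivariant estimators

### 5.1 Case of $p\ge4$

We use the theorem of Cohen (1966). For $y\sim\mathcal N_k(\theta,I)$ and squared error loss, $Cy$ is admissible if and only if $C$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal one.

**Theorem 5.1** *Let $m\ge1$ and $n\ge p\ge4$. An estimator satisfying (1.3) is admissible relative to (1.2) if and only if it equals $\Gamma X$ almost everywhere, for a constant symmetric matrix $\Gamma$ with $0\preceq\Gamma\prec I_m$.*

**Proof.** Let $\delta$ be equivariant and admissible. Its risk is finite somewhere, and by Theorem 2.1 we may take it to be analytic. The set $\{H+H^t\succ0\}$ is open and invariant, and it contains $(0,I)$. Theorem 4.1 forces $K=0$ on this set. Lemma 3.2 then gives $\delta=\Gamma X$ with $\Gamma$ symmetric.

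Rotate the rows so that $\Gamma$ is diagonal. The loss is a sum over the rows. A row with a negative coefficient is improved by the estimator zero. A row $x$ with coefficient one is improved by the James and Stein (1961) estimator
$$\Big\{1-\frac{p-2}{(n-p+3)\,xS^{-1}x^t}\Big\}x.$$
Hence $0\preceq\Gamma\prec I_m$.

Conversely, suppose that $\delta'$ dominates such a $\Gamma X$, strictly at $(\Theta_0,\Sigma_0)$. By Jensen's inequality, $\mathbb E_{\Sigma_0}[\delta'\mid X]$ dominates $\Gamma X$ when $\Sigma=\Sigma_0$ is known. After right multiplication by $\Sigma_0^{-1/2}$, this contradicts Cohen's theorem. ■

**Corollary 5.1** *Let $n\ge p\ge4$.*

(i) *Every equivariant estimator with bounded risk is inadmissible. In particular, no equivariant minimax estimator is admissible.*

(ii) *Let $\delta$ be any admissible estimator whose risk satisfies $R(\Theta P,P^t\Sigma P,\delta)=R(\Theta,\Sigma,\delta)$ for all $P\in\mathcal T$ and all $(\Theta,\Sigma)$. Then $\delta$ has the form (1.4).*

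**Proof.** The estimators (1.4) have unbounded risk, which gives (i).

For (ii), the estimator $\delta(zP)P^{-1}$ has the same risk as $\delta$. By strict convexity the two agree almost everywhere, since otherwise their average would dominate $\delta$. By Fubini's theorem, $\delta((Y,I)g)g^{-1}$ is almost everywhere a function $d(Y)$. This function commutes with sign changes after modification on a null set. Theorem 5.1 now applies. ■

**Remark 5.1** These results also hold for the loss $\operatorname{tr}Q(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)^t$ with any fixed $Q\succ0$, and so cover regression coefficients under any design of full rank. Indeed, admissibility does not depend on $Q$, by Shinozaki's argument (see Rao, 1976). If $\delta+G$ dominates $\delta$ for the weight $Q_1$, then $\delta+cQ_2^{-1}Q_1G$ does so for $Q_2$ whenever $c>0$ and $cQ_1Q_2^{-1}Q_1\preceq Q_1$.

### 5.2 Case of $p\le3$

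Let $x$ now denote the first column of $X$, and let $T_{1\cdot}$ be the first row of $T$. Consider
$$\delta^0=\frac{x\,T_{1\cdot}}{6T_{11}-2\|x\|^2}.\tag{5.1}$$
Under $P\in\mathcal T$, the column $x$ becomes $P_{11}x$ and the row $T_{1\cdot}$ becomes $P_{11}T_{1\cdot}P$, while the denominator is multiplied by $P_{11}^2$. So $\delta^0$ is equivariant. It is not linear.

**Theorem 5.2** *For all $m\ge1$ and $n\ge p$, the estimator $\delta^0$ is admissible if and only if $p\le3$.*

**Proof.** The case $p\ge4$ follows from Theorem 5.1. Let $q=p-1\le2$. We use the method of Blyth (1951).

Write $w=T_{11}$, $\hat\beta=(T_{12},\dots,T_{1p})^t/w$ and $\delta_1=wx/(6w-2\|x\|^2)$. Then $\delta^0=\delta_1(1,\hat\beta^t)$ and $\|\delta_1\|^2\le\|x\|^2<w$. For $\theta\in\mathbb R^m$, $\tau>0$ and $\beta\in\mathbb R^q$, consider the parameter points
$$\Theta=\theta(1,\beta^t),\qquad\Sigma=\tau^{-1}(1,\beta^t)^t(1,\beta^t)+\operatorname{diag}(0,I_q).$$
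At these points, the loss of an action with first column $d_1$ and remaining columns $d_2$ is
$$\tau\|d_1-\theta\|^2+\|d_2-d_1\beta^t\|^2.$$
Up to a factor free of the parameters, the likelihood is
$$\tau^{N/2}\exp\{\tau\theta^tx-\tau w/2-\tau\|\theta\|^2/2\}\times\exp\{-w\|\beta-\hat\beta\|^2/2\}.\tag{5.2}$$

As in Kiefer and Schwartz (1965), we choose a prior that cancels the normalizing constant. Put $\eta=\tau\theta$ and $\tau=s^2+s^{-1}$ for $s>0$, and let
$$\Pi(ds,d\eta)=\tau^{-N/2}e^{\|\eta\|^2/(2\tau)}\,\mathcal N_m(d\eta;0,s^2I/2)\,s^{q/2-1}ds.$$
Since $s^2\le\tau$, the integral over $\eta$ contributes a factor of at most $2^{m/2}$. Also the conditional mean of $\tau\|\theta\|^2$ given $s$ is at most $m$. As $N\ge q+2$, the measure $\Pi$ is finite, and $\int\tau\,d\Pi<\infty$ when $q\ge1$. The risk of $\delta^0$ at these parameter points is at most $C(1+\tau\|\theta\|^2)$, so it is $\Pi$-integrable uniformly in $\beta$.

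Integrating the first factor of (5.2) against $\Pi$, and substituting $s=ws'$, gives
$$\int_0^\infty\exp\Big\{-\frac{s^2}2\Big(w-\frac{\|x\|^2}2\Big)-\frac w{2s}\Big\}s^{q/2-1}ds=w^{q/2}\,\Phi\big(w^3-w^2\|x\|^2/2\big)$$
for a smooth positive function $\Phi$. Let $\bar\eta$ and $\bar\tau$ be the posterior means. Differentiation in $x$ and $w$ gives
$$\bar\eta=-\frac{\Phi'}\Phi\,w^2x,\qquad\bar\tau+\frac qw=-\frac{\Phi'}\Phi\,(6w^2-2w\|x\|^2).$$
Consequently
$$\bar\eta=(\bar\tau+q/w)\,\delta_1.\tag{5.3}$$
If $q=0$, then $\delta^0$ is the unique Bayes estimator for a finite prior and has finite Bayes risk. It is therefore admissible.

Let $q$ be $1$ or $2$. In these dimensions there are smooth compactly supported functions $\chi_k$ on $\mathbb R^q$, equal to one on the unit ball, with $\int\|\nabla\chi_k\|^2d\beta\to0$. Smoothed logarithmic cutoffs have this property. Use the finite priors $\Pi\times\chi_k^2(\beta)d\beta$.

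Under the posterior, $\beta$ is independent of $(\theta,\tau)$. Let $\bar\beta$ be its posterior mean, and put $v=\mathbb E[\|\beta-\bar\beta\|^2\mid z]$ and $\xi=\nabla\log\chi_k^2$. Integration by parts in $\beta$ gives
$$w(\bar\beta-\hat\beta)=\mathbb E[\xi\mid z],\qquad wv-q=\mathbb E[(\beta-\bar\beta)^t\xi\mid z].\tag{5.4}$$
Apart from a constant, the posterior loss is
$$(\bar\tau+v)\|d_1\|^2-2\bar\eta^td_1+\|d_2-d_1\bar\beta^t\|^2.$$
By (5.3), (5.4) and the Cauchy–Schwarz inequality, its value at $\delta^0$ exceeds its minimum by
$$\|\delta_1\|^2\Big\{\|\hat\beta-\bar\beta\|^2+\frac{(v-q/w)^2}{\bar\tau+v}\Big\}\le\frac2w\,\mathbb E[\|\xi\|^2\mid z].$$

Given the parameters, $\tau w$ is noncentral chi-square with $N\ge3$ degrees of freedom, so $\mathbb E[1/w]\le\tau/(N-2)$. The Bayes risk of $\delta^0$ thus exceeds the minimum Bayes risk by at most
$$\frac8{N-2}\int\tau\,d\Pi\int\|\nabla\chi_k\|^2d\beta\longrightarrow0.\tag{5.5}$$

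Suppose that $\delta'$ dominated $\delta^0$. The densities are positive and the loss is strictly convex, so $(\delta'+\delta^0)/2$ would have strictly smaller risk than $\delta^0$ at each of the parameter points above. Its gain, integrated over $\|\beta\|\le1$, would be a positive lower bound for the excess Bayes risk, independent of $k$. This contradicts (5.5). ■

**Remark 5.2** The proof shows what the $p-1$ directions of Lemma 3.1 are in this example. They are the coefficients $\beta$ in the regression of the other responses on the first. A flat prior on them can be approximated at vanishing cost exactly when $p-1\le2$.

**Remark 5.3** The estimator $\delta^0$ is not minimax, and we leave open whether an equivariant admissible minimax estimator exists when $p\in\{2,3\}$ and $mp\ge3$. The sign changes in $\mathcal T$ are used in Lemmas 2.1 and 3.2, and no classification is claimed for estimators equivariant under $\mathcal T^+$ alone. The size of the improvement in Theorem 4.1 is not evaluated here.
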